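\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\qb}{\mathrm{qb}}
\newcommand{\OPT}{\mathrm{OPT}}
\begin{document}
\title{Query thresholds and work lower bounds for\\ minimum routing cost spanning trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be a complete graph on $n$ vertices whose edge weights obey the triangle inequality. The {\sc Minimum Routing Cost Spanning Tree} (MRCT) problem seeks a spanning tree of $G$ with the least sum of pairwise distances. Chang and Lyuu gave ${\cal RNC}$ algorithms, for unary inputs, with ratio $4/3+\epsilon$ for this problem and $2+o(1)$ for its sum-requirement variant (SROCT). We study how far the total work of such algorithms can be reduced.

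We show that the number of edge weights that a randomized algorithm must read has a sharp threshold. There is a constant $\rho$, defined by an extremal problem on trees, such that every constant ratio above $\rho$ is attainable with $O(n\log n)$ queries and every constant ratio below $\rho$ requires $\Omega(n^2)$. We prove that $31/22\le\rho<1.49$, and we attain the ratio $1.49$ with $O(n\log^2 n)$ work. In particular, ratios near $4/3$ require reading a constant fraction of the input. For algorithms that must report their own failures, as those of Chang and Lyuu do, the threshold is exactly $2$ for both MRCT and SROCT. These results are unconditional. Finally, under the randomized Gap Exponential Time Hypothesis, MRCT has no $(1+\epsilon)$-approximation in time $f(\epsilon)\,n^{o(1/\epsilon)}$, which matches the known approximation scheme.
\end{abstract}

\section{Introduction}
Consider a graph $G=(V,E)$ on $n$ vertices with nonnegative edge weights $w$. A spanning tree $T$ induces distances $d_T$, and $\sum_{u,v\in V}d_T(u,v)$ is called its routing cost. Minimizing this cost is the {\sc Minimum Routing Cost Spanning Tree} (MRCT) problem. It goes back to Hu \cite{Hu74}, is ${\cal NP}$-hard \cite{JLK78}, and arises in network design and multiple sequence alignment \cite{Gus93,WLB00}.

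Wong \cite{Won80} obtains the approximation ratio $2$ with a shortest path tree. Wu, Chao and Tang \cite{WCT00b} reach $4/3+\epsilon$, and Wu et al.\ \cite{WLB00} reach $1+\epsilon$ in time $n^{O(1/\epsilon)}$. In the {\sc Sum-Requirement Optimal Communication Spanning Tree} (SROCT) problem, vertices carry requirements $r(v)\ge0$ and the cost is $\sum_{u,v}(r(u)+r(v))\,d_T(u,v)$. A $2$-approximation for it appears in \cite{WCT00a}.

Chang and Lyuu \cite{CL07} bring two of these algorithms into ${\cal RNC}$ for unary inputs, with ratio $4/3+\epsilon$ for MRCT and $2+o(1)$ for SROCT. Their algorithms have zero error: they may answer ``fail,'' but they never return a bad tree. One of their motivations is that inputs such as those of sequence alignment can be too large even for linear time. Their algorithms take sublinear parallel time, but the total work is a large polynomial. We ask whether the work can be sublinear as well.

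For arbitrary weights it cannot, because a single light edge may be hidden between two cliques of weight zero. We therefore take $G$ to be complete and $w$ to be a metric, and we count the weights that are read. This suits sequence alignment, where each weight costs a pairwise alignment. The best sublinear algorithm we know of has ratio $2+\epsilon$. It outputs the star centered at Indyk's approximate $1$-median \cite{Ind99,Ind00}. We know of no earlier query lower bound for metric MRCT.

Our main result is a threshold for MRCT. Put a probability distribution on the points of a metric space, and forbid every tree edge that joins two points of probability zero. Let $\rho$ be the supremum of the factor by which this restriction raises the optimal routing cost. Every constant ratio above $\rho$ can be attained with $O(n\log n)$ queries, polynomial work and polylogarithmic depth. Every constant ratio below $\rho$ requires $\Omega(n^2)$ queries, even for bounded integer weights. We do not have a closed form for $\rho$, but we prove
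$$1.409\ldots=\frac{31}{22}\ \le\ \rho\ \le\ \frac{2}{7-4\sqrt2}=1.489\ldots.$$
Thus, for small $\epsilon$, any $(4/3+\epsilon)$-approximation in polylogarithmic time needs $n^2/\mathrm{polylog}\,n$ processors. In contrast, we attain the ratio $1.49$ with only $O(n\log^2n)$ work.

We next consider zero-error algorithms. Here the threshold is exactly $2$, for both MRCT and SROCT. So on metric graphs the SROCT guarantee of \cite{CL07} can be met with $n\,\mathrm{polylog}\,n$ work, and no constant ratio below $2$ can be met with subquadratic work.

Finally, we consider ratios close to one. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), the exponent $O(1/\epsilon)$ of \cite{WLB00} is optimal up to a constant factor. In particular, MRCT then has no efficient polynomial-time approximation scheme.

The closest earlier work is that of Chen, Khanna and Tan \cite{CKT23}. They prove a query threshold at $5/3$ for metric Steiner trees with few terminals; see \cite{MRTV26} for later results on that problem. Our quadratic lower bound borrows their idea of hiding each Steiner vertex among decoys. MRCT has no designated terminals, so we must show that a small random sample can play their role even when the distances are unbounded. For this we describe a tree by a bounded core, as in \cite{WLB00}, and write its cost as an average over the vertices. The average can then be sampled, as is done for clustering \cite{Ind99,MOP01}. The two bounds on $\rho$ require arguments specific to routing cost. Our zero-error results build on Chang's analogous threshold for the $1$-median \cite{Cha17}, and the conditional bound reduces from Manurangsi's theorem on maximum coverage \cite{Man20}.

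Section~\ref{defs} fixes the model and defines $\rho$. Sections~\ref{upper} and~\ref{lower} establish the two sides of the threshold. Section~\ref{sroct} treats SROCT and zero error, Section~\ref{ptas} treats ratios close to one, and Section~\ref{conclusion} lists what remains open. The proofs are collected in the appendix.

\section{Notations and basic facts}\label{defs}
A metric $w$ on $V$ may vanish on distinct points. The weight of an edge $e=uv$ is $w(e)=w(u,v)$, and $w(K)$ is the total weight of a tree $K$. We write $\varphi(x)=x(1-x)$. Work and depth refer to a randomized PRAM with unit-cost arithmetic.

\begin{definition}
A query reads one value $w(u,v)$. An $\alpha$-approximation algorithm outputs, with probability at least $2/3$ on every metric input, a spanning tree whose cost is at most $\alpha$ times the minimum. It has zero error if in all other cases it outputs ``fail.''
\end{definition}

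We need routing costs under a general distribution.

\begin{definition}\label{space}
A space is a triple $I=(V,w,\mu)$, where $w$ is a metric and $\mu$ is a probability distribution on the finite set $V$. The points of positive mass are the terminals. A tree for $I$ is a tree $T$ on a subset of $V$ that contains all terminals. Its cost is
$$C_\mu(T)=\frac12\sum_{u,v}\mu(u)\mu(v)\,d_T(u,v)=\sum_{e\in E(T)}\varphi(x_e)\,w(e),$$
where $x_e$ is the mass on either side of $e$. A tree on a subset of $V$ is quasi-bipartite if each of its edges has a terminal endpoint. Let $\opt(I)$ be the least cost of a tree for $I$, and let $\qb(I)$ be the least cost of a quasi-bipartite tree for $I$. Define
$$\rho=\sup\left\{\frac{\qb(I)}{\opt(I)}\ :\ \opt(I)>0\right\}.$$
\end{definition}

When $\mu$ is uniform we write $C(T)$ and $\OPT$. The routing cost is then $2n^2C(T)$. Every tree for $I$ has a centroid, that is, a vertex whose removal leaves components of mass at most $1/2$.

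The star centered at $u$ costs at most $\E_{v\sim\mu}w(u,v)$. Averaging over $u\sim\mu$ and using $w\le d_T$ gives Wong's bound.

\begin{fact}[\cite{Won80}]\label{star}
Some terminal $u$ satisfies $\qb(I)\le\E_{v\sim\mu}w(u,v)\le2\,\opt(I)$.
\end{fact}

It is convenient to let a tree visit a point several times. A \emph{labelled tree} for $I$ is a tree $R$, a labelling of its vertices by points of $V$, and a distribution on its vertices that the labelling maps to $\mu$. An edge weighs the distance between its two labels, and the cost is as in Definition~\ref{space}. The next lemma is an exchange argument in the spirit of \cite{WLB00}.

\begin{lemma}\label{merge}
For every labelled tree $R$ for $I$ there is a tree for $I$, of no greater cost, each of whose edges joins the labels of two adjacent vertices of $R$.
\end{lemma}

\section{A $(\rho+\epsilon)$-approximation for MRCT with few queries}\label{upper}
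Let $\delta\le1/10$ be the reciprocal of an integer, and put $\kappa=2\delta^{-3}$. The identity $\varphi(\E\chi)=\min_\xi\E(\chi-\xi)^2$ holds for every $0$--$1$ random variable $\chi$. It lets us express a routing cost as an average over vertices.

\begin{definition}
A plan $\Pi$ consists of a rooted tree $K$ on at most $\kappa$ points of $V$ and a number $\xi_e\in\{0,\delta,2\delta,\ldots,1\}$ for each $e\in E(K)$. Let $\chi_e(c)$ be $1$ if $c$ lies below $e$ and $0$ otherwise. Set
$$f_\Pi(v)=\min_{c\in V(K)}\Big[w(v,c)+\sum_{e\in E(K)}w(e)\big((\chi_e(c)-\xi_e)^2+\delta^2\big)\Big]$$
and $F_\mu(\Pi)=\E_{v\sim\mu}f_\Pi(v)$. The spanning tree $T_\Pi$ consists of $K$ and an edge from each $v\notin V(K)$ to a vertex $c$ attaining $f_\Pi(v)$. The plan is quasi-bipartite if $K$ is.
\end{definition}

Plans and trees are nearly interchangeable. The second item below is a version of the $k$-star construction of \cite{WLB00} that preserves quasi-bipartiteness.

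\begin{lemma}\label{plans}
Let $I=(V,w,\mu)$ be a space.
\begin{itemize}
\item[1.] Every plan satisfies $\opt(I)\le F_\mu(\Pi)$. If $\mu$ is uniform and $n\ge\kappa/\delta^2$, then $C(T_\Pi)\le F_\mu(\Pi)$.
\item[2.] For every tree $T$ for $I$ there is a plan with $F_\mu(\Pi)\le(1+8\delta)\,C_\mu(T)$. If $T$ is quasi-bipartite, so is the plan.
\end{itemize}
\end{lemma}

A sample may miss a few remote vertices that account for most of the cost, so it need not estimate the value of a plan. It nevertheless preserves approximation ratios.

\begin{lemma}\label{sample}
Let $\mu$ be uniform. There is an $s=O_\delta(\log n)$ with the following property. Let $\hat\mu$ be the empirical distribution of $s$ independent uniform vertices, and let $\hat I=(V,w,\hat\mu)$. With probability at least $\delta/4$, for all plans $\Pi$ and all $\beta\in[1,4]$,
$$F_{\hat\mu}(\Pi)\le\beta\,\opt(\hat I)\quad\text{implies}\quad F_\mu(\Pi)\le(\beta+O(\delta))\,\OPT,$$
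where the constant in $O(\delta)$ is absolute.
\end{lemma}

The next lemma bounds $\rho$ using only two centers, one of which is a terminal. Trees with two centers also underlie the $1.577$-approximation for product requirements in \cite{WCT00a}.

\begin{lemma}\label{two}
Let $\rho_0=2/(7-4\sqrt2)<1.49$. Every space $I$ satisfies $\qb(I)\le\rho_0\,\opt(I)$. It also has a quasi-bipartite plan on at most two points with $F_\mu(\Pi)\le(1+\delta)\rho_0\,\opt(I)$.
\end{lemma}

Lemmas~\ref{plans}--\ref{two} yield our algorithms.

\begin{theorem}\label{alg}
For every constant $\epsilon>0$, metric MRCT has a $(\rho+\epsilon)$-approximation algorithm with $O(n\log n)$ queries and polynomial work. It also has a $1.49$-approximation algorithm with $O(n\log^2n)$ work. Both have polylogarithmic depth.
\end{theorem}

\section{A matching lower bound for MRCT}\label{lower}
The ratio $\rho$ in Theorem~\ref{alg} cannot be lowered, even with unlimited computation and a small success probability.

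\begin{theorem}\label{query}
Let $1\le\alpha<\rho$ and $p_0>0$ be constants. Suppose that an algorithm finds an $\alpha$-approximate MRCT with probability at least $p_0$ on every metric input. Then on some input it makes $\Omega(n^2)$ queries in expectation. This holds even if all weights are positive integers bounded by a constant depending only on $\alpha$.
\end{theorem}

To apply this at the ratio $4/3+\epsilon$, we need an explicit example.

\begin{lemma}\label{example}
Join $a$ and $b$ by an edge of length $11$. Join $c_1,c_2$ to $a$ and $c_3,c_4$ to $b$ by edges of length $7$. Attach $N$ leaves to each $c_i$ by edges of length $3$. Let $I_N$ be the metric of this tree, with the uniform distribution on its leaves. Then $\opt(I_N)\le11$ and $\liminf_{N\to\infty}\qb(I_N)\ge31/2$.
\end{lemma}

Theorem~\ref{query} and Lemmas~\ref{two} and~\ref{example} give the following.

\begin{cor}
We have $31/22\le\rho\le2/(7-4\sqrt2)$. For every constant $0\le\epsilon<5/66$, a $(4/3+\epsilon)$-approximation algorithm for metric MRCT needs $\Omega(n^2)$ queries, and hence $\Omega(n^2)$ work.
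\end{cor}

\section{The SROCT problem and zero error}\label{sroct}
A zero-error algorithm must certify a lower bound on the optimum. Chang \cite{Cha17} does this for the $1$-median with a random matching. We use small random groups of vertices and the concavity of $\varphi$. The second item below is Chang's adversary argument, applied to trees.

\begin{theorem}\label{zero}
The following hold on metric graphs.
\begin{itemize}
\item[1.] For every $0<\epsilon<1$, SROCT has a zero-error $(2+\epsilon)$-approximation algorithm with $O(n/\epsilon^4)$ work and depth polylogarithmic in $n/\epsilon$.
\item[2.] For every constant $1\le\alpha<2$, a zero-error $\alpha$-approximation algorithm for MRCT needs $\Omega(n^2)$ queries, even if all weights are $1$ or $2$.
\end{itemize}
\end{theorem}

MRCT is the case of equal requirements, so both items apply to both problems. Taking $\epsilon=1/\log n$ gives the ratio $2+o(1)$ with $O(n\log^4n)$ work.

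\section{Ratios close to one}\label{ptas}
Counting queries cannot prove a bound above $n^2$, so we now use a complexity assumption. Randomized Gap-ETH says that, for some $\gamma>0$, no randomized algorithm running in time $2^{o(\ell)}$ distinguishes satisfiable $3$-CNF formulas on $\ell$ variables from those that are not $(1-\gamma)$-satisfiable. The following is a special case of \cite[Corollary~2]{Man20}, since $2/3>1-1/e$.

\begin{theorem}[\cite{Man20}]\label{cover}
Consider a set system of size $N$ in which some $k$ sets are promised to cover the universe. Under randomized Gap-ETH, for every function $g$, no algorithm finds $k$ sets covering at least $2/3$ of the universe in time $g(k)\,N^{o(k)}$.
\end{theorem}

We convert a constant loss in coverage into a relative loss of order $1/k$ in routing cost.

\begin{theorem}\label{eth}
Under randomized Gap-ETH, for every function $f$, MRCT has no $(1+\epsilon)$-approximation scheme with running time $f(\epsilon)\,n^{o(1/\epsilon)}$. This holds even for metric graphs with weights in $\{0,1,2,3,4\}$.
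\end{theorem}

\section{Conclusion}\label{conclusion}
The query complexity of metric MRCT jumps from $O(n\log n)$ to $\Omega(n^2)$ at a single ratio $\rho$, which lies strictly between $4/3$ and $3/2$. Requiring zero error moves the jump to $2$. The exact value of $\rho$ remains open. It is also open whether ratios between $\rho$ and $\rho_0$ can be attained with nearly linear work, rather than only with nearly linearly many queries.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{merge}]
Suppose that distinct vertices $p,q$ have the same label, and let $P$ be the path between them. Let $x$ and $y$ be the masses of the components of $p$ and $q$ in $R-E(P)$. We may move to $p$ the mass of $q$ and all edges at $q$ outside $P$. We may instead make the opposite move. Neither move changes the labels of any edge or the contribution of an edge outside $P$.

If the component at the $p$-end has mass $z$, then $P$ contributes $\sum_{e\in E(P)}\varphi(z+m_e)\,w(e)$. Here $m_e$ is the total mass of the components strictly between $p$ and $e$. This function is concave on $[0,x+y]$, so its value at $0$ or at $x+y$ is at most its value at $x$. Hence one of the two moves does not increase the cost. That move leaves a leaf of mass zero, which we delete. We repeat until all labels are distinct.
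\end{proof}

\begin{proof}[Proof of Lemma~\ref{plans}]
For item~1, attach to $K$ a new leaf for each terminal $v$. This leaf has label $v$ and mass $\mu(v)$, and it is joined to a vertex $c(v)$ attaining $f_\Pi(v)$. The new edges cost at most $\E\,w(v,c(v))$. An edge $e$ of $K$ has mass $x_e=\E\chi_e(c(v))$ below it, and
\begin{equation}\label{var}
\E\big(\chi_e(c(v))-\xi_e\big)^2=\varphi(x_e)+(x_e-\xi_e)^2.
\end{equation}
So this labelled tree costs at most $F_\mu(\Pi)-\delta^2w(K)$, and Lemma~\ref{merge} gives the first claim. In $T_\Pi$, the vertices of $K$ carry their own mass instead of using new leaves. For uniform $\mu$, this changes each $x_e$ with $e\in E(K)$ by at most $\kappa/n\le\delta^2$. Since $\varphi$ is $1$-Lipschitz, the second claim follows.

For item~2, root $T$ at a centroid, and let $x_e\le1/2$ be the mass below $e$. The root and the edges with $x_e\ge\delta$ form a subtree $H$ with at most $1/\delta$ leaves other than the root. These edges have $\varphi(x_e)\ge\delta/2$, so $w(H)\le2C_\mu(T)/\delta$.

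Call $\lfloor x_e/\delta^2\rfloor$ the level of $e$. Mark the root, the leaves and branching vertices of $H$, and every other vertex of $H$ whose two edges in $H$ have different levels. Levels are monotone along each path from the root. So at most $1+2/\delta+1/(2\delta^3)\le\delta^{-3}$ vertices are marked. They cut $H$ into paths, which we call segments. In each segment with an interior terminal, mark one such terminal and split the segment there. Now at most $\kappa$ vertices are marked.

Form $K$ by replacing each segment with one edge. If $T$ is quasi-bipartite, every original segment contained a terminal, so $K$ is quasi-bipartite. If an edge $g$ of $K$ replaces a segment whose lowest edge is $e'$, choose $\xi_g$ within $\delta$ of $x_{e'}$.

We bound $f_\Pi(v)$ by taking $c$ to be the lowest marked ancestor of $v$, possibly $v$ itself. The mass assigned below $g$ is then exactly $x_{e'}$, and $\varphi(x_{e'})\le\varphi(x_e)$ for each edge $e$ of the segment. By (\ref{var}) and the triangle inequality, the sum over $E(K)$ has expectation at most
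$$\sum_{e\in E(H)}\varphi(x_e)\,w(e)+2\delta^2w(H).$$
Bound $w(v,c)$ by the length of the path in $T$. An edge $e$ outside $H$ is crossed by mass at most $x_e\le(1+2\delta)\varphi(x_e)$. An edge $e$ of a segment is crossed by mass $x_e-x_{e'}\le\delta^2$. Altogether,
$$F_\mu(\Pi)\le(1+2\delta)\,C_\mu(T)+3\delta^2w(H)\le(1+8\delta)\,C_\mu(T).$$
\end{proof}

\begin{proof}[Proof of Lemma~\ref{sample}]
Write $F=F_\mu$ and $\hat F=F_{\hat\mu}$. By Fact~\ref{star}, fix $v_0$ with $M=\E_{v\sim\mu}w(v,v_0)\le2\,\OPT$. Let $\hat M=\E_{v\sim\hat\mu}w(v,v_0)$ and $\Delta=M-\hat M$. By Markov's inequality, $\hat M\le(1+\delta)M$ with probability at least $\delta/2$. In that case
\begin{equation}\label{shift}
\Delta\ge-2\delta\,\OPT\quad\text{and}\quad\hat M\le4\,\OPT.
\end{equation}

For a plan with tree $K$ and root $o$, put $R_\Pi=w(o,v_0)+2w(K)$. For every $v$ we have
$$w(v,o)-w(K)\le f_\Pi(v)\le w(v,o)+2w(K),$$
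so $|f_\Pi(v)-w(v,v_0)|\le R_\Pi$. Since $f_\Pi(v)\ge\delta^2w(K)$, we also have
\begin{equation}\label{range}
R_\Pi\le w(v,v_0)+f_\Pi(v)+3w(K)\le w(v,v_0)+4\delta^{-2}f_\Pi(v).
\end{equation}
Apply Hoeffding's inequality to $f_\Pi(v)-w(v,v_0)$. It shows that $|F(\Pi)-\hat F(\Pi)-\Delta|$ exceeds $\delta^3R_\Pi/4$ with probability at most $2\exp(-s\delta^6/32)$. There are $O_\delta(n^\kappa)$ plans. So for a suitable $s=O_\delta(\log n)$, this happens for some plan with probability at most $\delta/4$.

Now average (\ref{range}) under $\mu$ and under $\hat\mu$. We find that, with probability at least $\delta/4$, (\ref{shift}) holds and all plans satisfy
\begin{equation}\label{conv}
|F(\Pi)-\hat F(\Pi)-\Delta|\le\delta\min\{F(\Pi),\hat F(\Pi)\}+\delta\,\OPT.
\end{equation}
Assume this. Lemma~\ref{plans} gives a plan $\Pi^*$ with $F(\Pi^*)\le(1+8\delta)\OPT$. By the same lemma and (\ref{conv}),
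$$\opt(\hat I)\le\hat F(\Pi^*)\le\OPT-\Delta+O(\delta)\,\OPT.$$
If $\hat F(\Pi)\le\beta\,\opt(\hat I)$, then $\hat F(\Pi)=O(\OPT)$ by (\ref{shift}). A second use of (\ref{conv}) gives
$$F(\Pi)\le\hat F(\Pi)+\Delta+O(\delta)\,\OPT\le\beta\,\OPT-(\beta-1)\Delta+O(\delta)\,\OPT.$$
The lemma follows from (\ref{shift}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{two}]
Let $y=2-\sqrt2$ and $m=y^2$. Then $m=4y-2=6-4\sqrt2$ and $\rho_0=2/(1+m)$. For a terminal $u$, a point $a$ and a function $\theta:V\to[0,1]$, define
$$B(u,a,\theta)=\varphi(\E\theta)\,w(u,a)+\E_{v\sim\mu}\big[\theta(v)\,w(v,a)+(1-\theta(v))\,w(v,u)\big].$$
We will find a triple with $\E\theta\in\{y,1\}$ and $B\le\rho_0\,\opt(I)$.

This implies the lemma. Start from an edge labelled $ua$. For each terminal $v$, attach a leaf labelled $v$ of mass $\mu(v)\theta(v)$ to $a$, and one of mass $\mu(v)(1-\theta(v))$ to $u$. This labelled tree costs at most $B$, and each of its edges has a terminal label. So $\qb(I)\le B$ by Lemma~\ref{merge}. If $\E\theta=1$ or $a=u$, the plan on the single point $a$ has value $B$. Otherwise take the plan on the edge $ua$, rooted at $u$, with $\xi$ within $\delta$ of $y$. Its value is at most $B+2\delta^2w(u,a)\le(1+\delta)B$, because $\varphi(y)>1/5$.

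Let $T$ be an optimal tree for $I$, with centroid $c$. Bound each distance in $B$ by the corresponding distance in $T$, and call the resulting coefficient of $w(e)$ the \emph{load} of $e$. Fix an edge $e$. Let $S$ be its side not containing $c$, and let $x\le1/2$ be the mass of $S$. We describe two choices of the triple, neither of which depends on $e$.

\emph{First choice.} Take $a=c$ and $\theta\equiv1$. The load of $e$ is $x$.

\emph{Second choice.} Draw $u\sim\mu$ and root $T$ at $u$. Let $P_u$ be a path from $u$ to a leaf that always enters a child subtree of largest mass. Choose $\theta$ with $\E\theta=y$ greedily, taking first the vertices that hang from $P_u$ farthest from $u$. If an edge of $P_u$ has mass $t$ below it, then $\theta$ selects $\min\{t,y\}$ of that mass. The edges of $P_u$ with $t>1-y$ form an initial subpath, possibly trivial. Let $a$ be its last vertex.

An edge with mass $t$ below it has load $\varphi(y)+|t-y|$ if it lies between $u$ and $a$, and load $t$ otherwise. Since $y^2=4y-2$, the load of an edge of $P_u$ is therefore $t-h(t)$, where
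$$h(t)=\begin{cases}0,&t\le1-y,\\ 2(t-1+y),&1-y\le t\le y,\\ m,&t\ge y.\end{cases}$$
Observe that $h(t)+h(1-t)=m$ for all $t\in[0,1]$.

If $u\in S$, the mass below $e$ is $1-x\ge1/2$. As $\mu(u)>0$, each competing subtree on the way to $e$ has mass less than $1/2$. So $e$ lies on $P_u$ and has load $1-x-h(1-x)$.

If $u\notin S$, the load of $e$ is $x-h(x)$ when $e$ lies on $P_u$, and $x$ otherwise. We claim that if $h(x)>0$, then
\begin{equation}\label{hit}
\Pr[u\notin S\text{ and }e\text{ lies on }P_u]\ge x.
\end{equation}
In this case $x>1-y>1/3$. Call one side of an edge a \emph{rival} if it is disjoint from $S$ and has mass at least $x$. If $u\notin S$ and $P_u$ misses $e$, then $P_u$ turns off into a rival that does not contain $u$. So if there is no rival, the probability in (\ref{hit}) is $1-x\ge x$. Otherwise, any two rivals are nested or disjoint, as one sees by rooting $T$ in $S$. They cannot be disjoint, since $3x>1$. Hence the smallest rival is contained in all the others, and $P_u$ contains $e$ for every terminal $u$ in it. This proves (\ref{hit}).

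The expected load of $e$ under the second choice is thus at most
$$x\big(1-x-h(1-x)\big)+(1-x)x-x\,h(x)=2\varphi(x)-mx.$$
Make the first choice with probability $m/(1+m)$ and the second otherwise. Every edge then has expected load at most $2\varphi(x)/(1+m)$, so $\E B\le\rho_0\,C_\mu(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{alg}]
Choose a sufficiently small constant $\delta$. Inputs with $n<\kappa/\delta^2$ are solved by exhaustive search.

In one trial, draw the sample of Lemma~\ref{sample} and query all pairs that contain a sampled vertex. These queries determine $F_{\hat\mu}(\Pi)$ for every plan that is quasi-bipartite in $\hat I$. Select such a plan of least value, and build $T_\Pi$ with at most $\kappa n$ further queries.

We have $\qb(\hat I)\le\rho\,\opt(\hat I)$, where Fact~\ref{star} covers the case $\opt(\hat I)=0$. So Lemma~\ref{plans} gives $F_{\hat\mu}(\Pi)\le(1+8\delta)\rho\,\opt(\hat I)$. By Lemmas~\ref{plans} and~\ref{sample}, $C(T_\Pi)\le(\rho+O(\delta))\OPT$ with probability at least $\delta/4$. Run $O(1/\delta)$ trials and output the cheapest tree. The costs can be compared because all tree edges have been queried.

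For the second algorithm, consider only quasi-bipartite plans on at most two points. There are $O(ns)$ of them, and each is evaluated with $O(s)$ work. By Lemma~\ref{two}, the ratio is $\rho_0+O(\delta)$, which is at most $1.49$ for small $\delta$. Both algorithms consist of a constant number of stages of parallel sums and minima, so their depth is polylogarithmic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{query}]
Fix a space $I=(M,d,\mu)$ with $\qb(I)>\alpha\,\opt(I)$, and let $X$ be its set of terminals. Both sides are continuous in $d$, so we may take $d$ rational. Define
$$\bar d(p,q)=\min_{x\in X}\big(d(p,x)+d(x,q)\big).$$
Then $d\le\bar d$, with equality if $p$ or $q$ is a terminal, and
\begin{equation}\label{detour}
\bar d(p,q)\le\bar d(p,z)+d(z,q)\quad\text{for all }p,q,z\in M.
\end{equation}

Fix a small rational $\gamma>0$ and let $n$ be large. Partition $V$ into classes $V_p$ for $p\in M$, and let $\pi(v)$ be the index of the class of $v$. Each nonterminal class has $t=\lfloor\gamma n/|M|\rfloor$ vertices. Each terminal class $V_p$ has at least $(1-2\gamma)\mu(p)n$ vertices. For $u\ne v$ put
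$$w_0(u,v)=\bar d(\pi(u),\pi(v))+\gamma.$$
Choose representatives $r_p\in V_p$ independently and uniformly. Call the pair $r_pr_q$ \emph{special} if $p$ and $q$ are distinct nonterminals. Let $w_1$ equal $d(p,q)+\gamma$ on each special pair $r_pr_q$, and $w_0$ elsewhere.

By (\ref{detour}), $w_0$ is a metric. So is $w_1$. If $uv$ is special, then $w_1(u,v)\le w_1(u,z)+w_1(z,v)$ follows from $d\le\bar d$. If it is not, then at most one of $uz$ and $zv$ is special, and (\ref{detour}) applies. A scaling independent of $n$ makes all weights positive integers.

Every spanning tree $T$ has cost at least $(1-2\gamma)^2\qb(I)$ under $w_0$. To see this, label $T$ by $\pi$. Subdivide each edge by a vertex of mass zero, labelled by a terminal that attains $\bar d$ for that edge. Spread $\mu(p)$ evenly over $V_p$, so that no vertex has mass above $1/((1-2\gamma)n)$. This labelled tree costs at most $C(T)/(1-2\gamma)^2$, and Lemma~\ref{merge} turns it into a quasi-bipartite tree for $I$.

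Under $w_1$ we have $\OPT\le\opt(I)+O(\gamma)$, where the constant depends only on $I$. To see this, extend an optimal tree for $I$ to all of $M$ by adding leaves of mass zero. Copy it onto the representatives, and join every other vertex to the representative of its class. All distances in the resulting tree are $O(1)$. Those between terminal classes exceed their counterparts in the tree for $I$ by $O(\gamma)$. For uniform $v$, the law of $\pi(v)$ is within total variation distance $2\gamma$ of $\mu$, and the bound follows.

Hence, for small enough $\gamma$, every $\alpha$-approximate tree for $w_1$ contains a special edge. Suppose the algorithm makes $q$ queries in expectation on $w_0$. Let $Q$ be the set of pairs that it queries or outputs on that input. This set is independent of the representatives, and each fixed pair is special with probability at most $1/t^2$. If $Q$ contains no special pair, the run on $w_1$ with the same coins is identical and does not succeed. Therefore $p_0\le(q+n)/t^2$, which gives $q=\Omega(n^2)$.
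\end{proof}

\begin{proof}[Proof of Lemma~\ref{example}]
The defining tree costs at most $11/4+4\cdot7\cdot3/16+3=11$. We show that, for $N>\kappa$, every quasi-bipartite plan has value at least $(1-\kappa/N)\cdot31/2$. The lemma then follows from item~2 of Lemma~\ref{plans}, by letting $N\to\infty$ and then $\delta\to0$.

Let $K$ be the tree of the plan. At least $N-\kappa$ leaves at $c_i$ lie outside $K$. Each of them has distance $3+w(c_i,p)$ to every $p\in V(K)$, so they have a common minimizer $p_i$ in the definition of $f_\Pi$. Put $x_e=\frac14\sum_i\chi_e(p_i)$. By (\ref{var}),
$$F_\mu(\Pi)\ge\Big(1-\frac\kappa N\Big)\Big(3+\frac A{16}\Big),\qquad A=4\sum_{i=1}^4w(c_i,p_i)+16\sum_{e\in E(K)}\varphi(x_e)\,w(e).$$
It remains to prove $A\ge200$.

Put $L(p,p)=0$. For $p\ne q$, let $L(p,q)$ be the minimum of $w(p,x)+w(x,q)$ over terminals $x$. Every nontrivial path in $K$ contains a terminal, so $d_K\ge L$. We have $L(p,q)=w(p,q)$ if $p$ or $q$ is a terminal. Also $L(c_i,q)=w(c_i,q)+6$ for each nonterminal $q\ne c_i$, and $L(a,b)=31$.

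For any four vertices $p_1,\ldots,p_4$ of a tree, there are a pairing $\{i,j\},\{k,l\}$ of the indices and vertices $z,z'$ such that the five paths
$$p_i\text{--}z,\qquad p_j\text{--}z,\qquad z\text{--}z',\qquad z'\text{--}p_k,\qquad z'\text{--}p_l$$
are edge-disjoint. Some of them may be trivial. The value of $16\varphi(x_e)$ is $4$ on the middle path and $3$ on the other four. Hence
$$A\ge g_i(z)+g_j(z)+g_k(z')+g_l(z')+4L(z,z'),$$
where $g_i(z)=\min_p\,[4w(c_i,p)+3L(p,z)]$. For $p\ne z$ we have $w(c_i,p)+L(p,z)\ge L(c_i,z)$. Thus $g_i(z)=\min\{4w(c_i,z),3L(c_i,z)\}$. Up to the symmetries of the tree, the values are as follows.
\begin{center}
\begin{tabular}{l|rrrr}
$z$&$g_1$&$g_2$&$g_3$&$g_4$\\ \hline
$a$&28&28&72&72\\
$c_1$&0&56&93&93\\
a leaf at $c_1$&9&51&84&84
\end{tabular}
\end{center}
Each row sums to at least $200$, which settles the case $z=z'$. Assume $z\ne z'$.

Suppose that $\{i,j\}=\{1,2\}$. Then $g_1(z)+g_2(z)$ is $56$ for a nonterminal on the $a$-side of the edge $ab$, and $60$ for a terminal on that side. It is at least $144$ on the $b$-side. The symmetric statement holds for $g_3(z')+g_4(z')$. If $z$ is on the $b$-side or $z'$ is on the $a$-side, then $A\ge144+56=200$. Otherwise, if one of them is a terminal, then $L(z,z')\ge21$ and $A\ge60+56+84=200$. If neither is, then $L(z,z')\ge24$ and $A\ge56+56+96=208$. The case $\{i,j\}=\{3,4\}$ is symmetric.

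In the remaining case, each pair has one index in $\{1,2\}$ and one in $\{3,4\}$, and so contributes at least $93$. If $w(z,z')\ge7$, then $A\ge186+28=214$. Otherwise, for some $h$, each of $z,z'$ is either $c_h$ or a leaf at $c_h$. The pair that does not contain $h$ then contributes at least $135$, and $A\ge228$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{zero}]
For item~1, we may assume $R=\sum_vr(v)>0$. Let $D(T)$ be the SROCT cost of $T$ divided by $2nR$. Define the distribution $\lambda(v)=\frac12(r(v)/R+1/n)$. Suppose one side of an edge holds a fraction $x$ of the requirement and a fraction $y$ of the vertices. The coefficient of that edge in $D(T)$ is $x+y-2xy\ge2\varphi((x+y)/2)$. Thus $D(T)\ge2C_\lambda(T)$. On the other hand, the star centered at $z$ has $D\le2\,\E_{v\sim\lambda}w(v,z)$.

Take an integer $t=\Theta(1/\epsilon)$ with $t\ge10$, and put $\delta=1/t$. Form a list $(v_i)_{i\in\mathbb Z_N}$ in which each $v$ appears $\lceil2tn\lambda(v)\rceil$ times. Then $N=O(tn)$. Since $2tn\lambda(v)\ge t$, the empirical distribution $\nu$ of the list satisfies $\lambda/(1+\delta)\le\nu\le(1+\delta)\lambda$.

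Choose independent uniform shifts $a_1,\ldots,a_t\in\mathbb Z_N$. Let $\nu_i$ be the empirical distribution of $v_{i+a_1},\ldots,v_{i+a_t}$, and compute
$$Z=\frac1N\sum_{i\in\mathbb Z_N}\E_{u,v\sim\nu_i}w(u,v)$$
with $O(Nt^2)$ work. For every choice of the shifts, the average of the $\nu_i$ is $\nu$. By the concavity of $\varphi$, every spanning tree $T$ therefore satisfies
\begin{equation}\label{cert}
Z\le\frac1N\sum_i2C_{\nu_i}(T)\le2C_\nu(T)\le(1+\delta)^2D(T).
\end{equation}

Let $W=\E_{u,v\sim\nu}w(u,v)$ and $Y(z)=\E_{v\sim\nu}w(v,z)$. Then $\E Z=(1-\delta)W$. The triangle inequality gives $Z\le2Y(z)$ for all $z$, and hence $Z\le2W$. It follows that $Z\ge(1-2\delta)W$ with probability at least $\delta/2$. By Markov's inequality, a random $z\sim\nu$ has $Y(z)\le(1+\delta)W$ with probability at least $\delta/2$.

Keep the largest $Z$ from $O(t)$ choices of the shifts, and the smallest $Y(z)$ from $O(t)$ choices of $z$. Output the star centered at $z$ if $(1-2\delta)Y(z)\le(1+\delta)Z$, and output ``fail'' otherwise. The test passes with probability at least $2/3$. Whenever it passes, (\ref{cert}) shows that the star has ratio at most $2(1+\delta)^4/(1-2\delta)$, which is at most $2+\epsilon$ for a suitable $t$. The work is $O(nt^4)$, and all steps parallelize by prefix sums and minima.

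For item~2, give every edge weight $2$, and consider any run that outputs a tree $T$. Let $Q$ be the graph formed by the queried pairs and the edges of $T$. Fix a vertex $z$, and lower to $1$ the weight of each edge at $z$ outside $Q$. The result is a metric on which the same run occurs.

In this metric, $T$ costs at least $2(n-1)\varphi(1/n)$, while the star centered at $z$ costs $(n-1+\deg_Qz)\,\varphi(1/n)$. Zero error forces $\deg_Qz\ge(2/\alpha-1)(n-1)$. This holds for every $z$, so the run makes $\Omega(n^2)$ queries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{eth}]
Let $\mathcal S$ be a family of subsets of an $m$-element universe, some $k\le|\mathcal S|$ of which cover it. We use a $(1+\epsilon)$-approximation for MRCT, with $\epsilon=1/(4000k)$, to cover $2m/3$ elements with $k$ sets. The reduction takes polynomial time, so Theorem~\ref{cover} then gives the result.

First, while some set contains more than $4m/k$ uncovered elements, select it. At most $k/4$ sets are selected. Let $U$ be the set of uncovered elements, and restrict all sets to $U$. It suffices to find at most $k$ further sets that miss at most $m/6$ elements of $U$. Indeed, we then have at most $5k/4$ sets covering at least $5m/6$ elements. Assign each covered element to one of these sets, and keep the $k$ sets with the largest shares.

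\emph{Construction.} The graph $H$ has a root $o$, anchors $z_1,\ldots,z_k$, the elements of $U$, and a node $(i,S)$ for each $1\le i\le k$ and $S\in\mathcal S$. The node $(i,S)$ is joined by unit edges to $o$, to $z_i$ and to the elements of $S$. Every vertex is within distance $2$ of $o$.

Let $\mu$ give mass $a=1/(5k)$ to each anchor, mass $b=1/(100m)$ to each element, and all remaining mass to $o$. The mass outside $o$ is $\theta=ka+b|U|<1/4$. Put
$$Q=\sum_{v\ne o}\mu(v)^2,\qquad C^*=2\theta-Q-ka^2-2ab|U|\le\frac12.$$
Let $T$ be a subtree of $H$ containing the terminals, rooted at $o$. Write $h$ for depth and $u\wedge v$ for the lowest common ancestor. Then
\begin{equation}\label{depth}
C_\mu(T)=\sum_v\mu(v)\,h(v)-\sum_{u,v}\mu(u)\mu(v)\,h(u\wedge v).
\end{equation}

\emph{A cover gives a cheap tree.} Suppose that $S_1,\ldots,S_k$ cover $U$. Join all nodes to $o$, join $z_i$ to $(i,S_i)$, and join each element to some $(i,S_i)$ whose set contains it. The first sum in (\ref{depth}) is $2\theta$, and the second is at least $Q+ka^2+2ab|U|$. So this tree $T^*$ costs at most $C^*$.

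\emph{A cheap tree gives a near cover.} Since $H$ is bipartite, every terminal other than $o$ has even depth at least $2$ in $T$. Call it direct if its depth is $2$, and indirect otherwise. Let $J=\sum_{v\ne o}\mu(v)(h(v)-2)$, where the sum is over terminals. The first sum in (\ref{depth}) is $2\theta+J$. An indirect terminal has $h(v)\le2(h(v)-2)$. So the pairs with an indirect member contribute at most $4\theta J\le J$ to the second sum.

The parents of the direct anchors name at most $k$ sets. Let $j$ be the number of elements of $U$ that these sets miss. The pairs of direct terminals contribute at most $Q$ plus the sum, over the nodes of depth $1$, of the squared total mass of their children. Such a node has at most one anchor child, and its element children have total mass at most $4mb/k=1/(25k)$. All elements together have mass at most $1/100$. Hence the sum of squares is at most $ka^2+2ab(|U|-j)+1/(2500k)$, and
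$$C_\mu(T)\ge C^*+2abj-\frac1{2500k}.$$
If $j>m/6$, the right side exceeds $C^*+1/(3750k)$. So $C_\mu(T)\le C^*+\epsilon$ implies $j\le m/6$.

\emph{Uniform masses.} Choose a polynomially bounded multiple $n_0$ of $100km$ such that $\eta=k|\mathcal S|/n_0\le\epsilon/100$. Take the shortest path metric of $H$, and replace each terminal $v$ by $\mu(v)n_0$ copies at mutual distance zero. This is a metric MRCT instance with $(1+\eta)n_0$ vertices and weights in $\{0,\ldots,4\}$. The tree $T^*$, with the copies attached by edges of weight zero, shows that $\OPT\le C^*+4\eta$.

Take a $(1+\epsilon)$-approximate spanning tree of this instance. Give each copy of a terminal mass $1/n_0$, and subdivide each edge of positive weight along a shortest path of $H$. All other vertices get mass zero. The procedure of Lemma~\ref{merge} turns this labelled tree, in polynomial time, into a subtree $T$ of $H$ with
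$$C_\mu(T)\le(1+\eta)^2(1+\epsilon)(C^*+4\eta)\le C^*+\epsilon.$$
Its direct anchors name the required sets.
\end{proof}

\end{document}
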